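\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\title{The Remaining Learning Rate Gives Short Proofs\\ of Two Mid-Training Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mid-training (MT) spends a limited supply of specialized data on a model that otherwise sees pretraining (PT) data. In a noisy quadratic model of this process, \citet{wen2026} proved two theorems. First, the best data schedule depends on the learning rate (LR). It is a single switch from PT to MT when the LR is constant, and it has three stages under strong linear decay. Second, when the MT budget is small, the best LR decay starts strictly after MT data enters. We give short, self-contained proofs of both theorems at full strength. For the first, we express the budget through the LR that remains to be spent on MT data. The optimum becomes the minimum of three explicit curves, and one tangent line inequality proves that it is optimal and unique. For the second, two elementary estimates replace the monotonicity, endpoint and rate lemmas of the original proof. They also more than double the range of budgets covered.
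\end{abstract}

\section{Introduction}

A language model is commonly trained first on general pretraining (PT) data and later on scarcer mid-training (MT) data. Two functions of time describe such a run. The \emph{data schedule} $\gamma(t)\in[0,1]$ is the share of MT data, and $\eta(t)$ is the learning rate (LR). \citet{wen2026} showed that the two should be chosen together, and supported their experiments with two theorems about SGD on a quadratic loss.

The proofs of these theorems are long. Their Theorem~3.1, on the optimal data schedule, uses KKT conditions in a function space, the second derivative of a marginal value function, and two coupled equations for the transition times. Their Theorem~3.2, on the optimal LR decay, uses four lemmas and a perturbation estimate in the budget. This leads us to ask: \emph{can both theorems be obtained by comparing schedules directly?}

We show that they can. The loss depends on $\gamma$ only through the \emph{remaining LR}
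\[
R(s)=\int_s^T\eta(t)\gamma(t)\dd t,
\]
and we work with this function throughout.

We first show that \textbf{the optimal remaining LR is the minimum of three curves.} The MT budget is a linear function of $R$, so loss and budget can be traded at each time separately. Capping the best tradeoff by two obvious upper bounds on $R$ produces the three stages. Only one scalar is left to choose (Section~\ref{sec:data}).

We then show that \textbf{two elementary estimates locate the optimal LR decay.} One bounds the noise in features that are being trained. The other bounds the noise accumulated before MT entry, for all early decays at once (Section~\ref{sec:lr}).

The theorems are due to \citet{wen2026}, and our contribution is the shorter route to them. We start from the stochastic differential equation (SDE) and assume none of their lemmas. Appendix~\ref{app:related} says which of their ideas we keep.

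\section{Theoretical Analysis}

\subsection{Setup}

\paragraph{Features and dynamics.}
We state the model of \citet{wen2026} in coordinates. There are three blocks of features: shared ($l=0$), MT-specific ($l=1$) and PT-specific ($l=2$). Block $l$ has dimension $d_l$ and is trained with weight $\gamma_l$, where $\gamma_0=1$, $\gamma_1=\gamma$ and $\gamma_2=1-\gamma$. On $[0,T]$, its coordinates follow
\begin{equation}\label{eq:sde}
\dd\theta_i^{(l)}=-\eta\,\gamma_l\,\lambda_i^{(l)}\theta_i^{(l)}\dd t+\eta\sqrt{h\nu_i^{(l)}}\dd B_i^{(l)} .
\end{equation}
Here $h,\lambda_i^{(l)},\nu_i^{(l)}>0$, and the $B_i^{(l)}$ are independent standard Brownian motions. As in their work, the initial point is deterministic and $\theta^{(1)}(0)\neq0$. The objective is the expected final MT loss
\[
J=\frac12\,\E\sum_{l=0}^1\sum_{i=1}^{d_l}\lambda_i^{(l)}\theta_i^{(l)}(T)^2 .
\]

\paragraph{The MT budget.}
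Fix $\alpha\in(0,1]$. A measurable $\gamma:[0,T]\to[0,1]$ is \emph{feasible} if $\int_0^T\gamma\le\alpha T$, and \emph{optimal} if it minimizes $J$ among feasible schedules. We identify schedules that agree almost everywhere. The \emph{0--1 schedule} is $\bar\gamma(t)=\mathbf 1\{t\ge(1-\alpha)T\}$. We write $M$ for the peak LR and $m$ for the LR at the end of a decay.

\subsection{The Optimal Data Schedule Comes from a Minimum of Three Curves}\label{sec:data}

\begin{theorem}[Informal; Theorem~3.1 of \citealp{wen2026}]\label{thm:data}
\leavevmode
\begin{enumerate}
\item[(i)] For a constant LR, $\bar\gamma$ is the unique optimal schedule.
\item[(ii)] If the LR decays linearly and is below $4^{-1/3}M$ when $\bar\gamma$ switches, then $\bar\gamma$ is not optimal.
\item[(iii)] If in addition the spectrum follows a suitable power law and $T$ is large, the unique optimal schedule is first $0$, then proportional to $\eta^{-2(b-1)/(b+1)}$, and finally $1$. Here $b>1$ is a spectral exponent.
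\end{enumerate}
\end{theorem}

Appendix~\ref{app:formal} has the formal statements. Appendices~\ref{app:const}--\ref{app:three} have the proofs.

\paragraph{Interpretation of Theorem~\ref{thm:data}.}
Let $\eta(t)=M-\sigma t$. For certain decreasing convex functions $\phi$ and $\psi$, the loss and the budget are
\[
J=\text{const}+\phi(R(0))+\int_0^T\eta^2\psi(R),
\qquad
\int_0^T\gamma=\frac{R(0)}{M}+\int_0^T\frac{\sigma}{\eta^2}R .
\]
Neither contains a derivative of $R$. If MT data is given a price, the best value $Q(t)$ for $R(t)$ therefore satisfies $\eta^4\psi'(Q)=\text{const}$. However, $R(t)$ cannot exceed $R(0)$ or $\int_t^T\eta$. This suggests
\[
R(t)=\min\Bigl\{R(0),\ Q(t),\ \int_t^T\eta\Bigr\},
\]
whose three entries correspond to pure PT, mixing and pure MT. Appendix~\ref{app:three} verifies this formula.

\subsection{One Late Decay Beats Every Early Decay}\label{sec:lr}

Now fix the data schedule $\bar\gamma$. Hold the LR at $M$, and lower it linearly to $m$ during the last $W$ units of time.

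\begin{theorem}[Informal; Theorem~3.2 of \citealp{wen2026}]\label{thm:lr}
Suppose that the spectrum follows a suitable power law, $\alpha$ is below an explicit threshold, and $T$ is large. Then an optimal duration $W^*$ exists, and each one lies in $(0,\alpha T)$.
\end{theorem}

Appendix~\ref{app:lr} has the formal statement and the proof.

\paragraph{Interpretation of Theorem~\ref{thm:lr}.}
Noise that enters a feature while it is being trained leaves a loss floor proportional to the final LR. This rules out $W=0$. All $W>0$ share the same floor, so the next order decides among them. A decay that starts before MT entry gains a little on this noise, but removes less of the noise stored in MT-specific features during PT. The PT stage is about $1/\alpha$ times as long as the MT stage, so the second effect wins when $\alpha$ is small.

\section{Conclusion}

Both theorems of \citet{wen2026} follow from the exact loss formula by elementary calculus and convexity. Each theorem fixes one schedule and optimizes the other. We do not address the joint optimization that they leave open.

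\begin{thebibliography}{9}

\bibitem[Bordelon and Mori(2026)]{bordelon2026}
B.~Bordelon and F.~Mori.
Theory of optimal learning rate schedules and scaling laws for a random feature model.
arXiv:2602.04774, 2026.

\bibitem[Everett(1963)]{everett1963}
H.~Everett III.
Generalized Lagrange multiplier method for solving problems of optimum allocation of resources.
\emph{Operations Research}, 11(3):399--417, 1963.

\bibitem[Kotha and Liang(2026)]{kotha2026}
S.~Kotha and P.~Liang.
Replaying pre-training data improves fine-tuning.
arXiv:2603.04964, 2026.

\bibitem[Li et~al.(2026)]{li2026}
B.~Li, Z.~Wang, F.~Chen, S.~Zhao, R.~Zheng, and L.~Wu.
Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay.
arXiv:2602.06797, 2026.

\bibitem[Luo et~al.(2025)]{luo2025}
K.~Luo, H.~Wen, S.~Hu, Z.~Sun, Z.~Liu, M.~Sun, K.~Lyu, and W.~Chen.
A multi-power law for loss curve prediction across learning rate schedules.
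In \emph{ICLR}, 2025. arXiv:2503.12811.

\bibitem[Myerson(1981)]{myerson1981}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Wen et~al.(2026)]{wen2026}
H.~Wen, K.~Luo, T.~Yan, W.~Chen, and K.~Lyu.
Data schedules and learning rate schedules should be designed together.
arXiv:2610.29348, 2026.

\bibitem[Zafer and Modiano(2009)]{zafer2009}
M.~A. Zafer and E.~Modiano.
A calculus approach to energy-efficient data transmission with quality-of-service constraints.
\emph{IEEE/ACM Transactions on Networking}, 17(3):898--911, 2009.

\bibitem[Zhu et~al.(2026)]{zhu2026}
Z.~Zhu, X.~Wang, S.~Wu, J.~Fu, and X.~Liu.
How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws.
arXiv:2605.25698, 2026.

\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\paragraph{Data and LR scheduling.}
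\citet{kotha2026} found experimentally that replaying PT data can lower the target loss. \citet{zhu2026} optimize data quality together with batch size. In their model the data changes only the noise level, so for a fixed batch schedule the objective is affine in the data schedule. \citet{li2026} and \citet{bordelon2026} optimize the LR for a single data distribution. The spectral model used here adapts that of \citet{luo2025}. Their law is a sum over LR decrements, and the upper bound in Lemma~\ref{lem:N} has the same form. The lower bound in that lemma, through the final LR, is also used by \citet{li2026}.

\paragraph{Cumulative variables and pointwise optimization.}
The general devices in Appendix~\ref{app:three} are classical. \citet{zafer2009} solve rate scheduling problems through cumulative curves. \citet{everett1963} certifies an allocation by pricing the resource. Rewriting an integral so that it can be optimized pointwise, and checking the omitted constraints afterwards, is familiar from \citet{myerson1981}.

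\paragraph{Comparison with \citet{wen2026}.}
To our knowledge, theirs are the only earlier proofs of these theorems. The loss formula and the comparison for a constant LR are theirs, and we repeat both in Appendix~\ref{app:const}. The swap in Appendix~\ref{app:linear} turns their informal reallocation argument into a proof.

For the three-stage theorem, the curve $Q$ and the entry equation~\eqref{eq:entry} also arise in their KKT analysis. The new steps are to write the budget as~\eqref{eq:budget}, to parametrize the candidates by $R(0)$, and to verify optimality in the variable $R$. The entry time is then explicit, and one use of the intermediate value theorem replaces their coupled system. We need no necessity theorem for multipliers, no marginal value function and no separate proof of uniqueness.

For the LR theorem, we keep their decomposition of the loss, their test duration $\kappa L$, their constants, and the outline of their three steps. We also keep their argument for $\delta>0$, in shortened form. They integrate by parts only to exclude $W=0$. Lemma~\ref{lem:N} shows that this step also does the work of their Lemmas~N.2 and~N.4, which invert the cumulative LR, prove monotonicity in $W$ and treat three ranges of exponents. Lemma~\ref{lem:P} shares a convexity step with their Lemma~N.3. It replaces that lemma, the exact evaluation at the endpoints, and the subsequent derivative estimate in $\alpha$.

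\section{Formal Statements of Theoretical Results}\label{app:formal}

The three theorems below are Theorems~I.1--I.3 of \citet{wen2026}, with $M=\eta_{\max}$. The first two hold for any fixed spectrum.

\begin{theorem}[Constant LR]\label{thm:const}
If $\eta\equiv M>0$, then $\bar\gamma$ is the unique optimal schedule.
\end{theorem}

\begin{condition}[Strong linear decay]\label{cond:decay}
The LR is $\eta(t)=M-ct/T$ with $(1-4^{-1/3})M<c<M$, and
\[
0<\alpha<x_\star:=1-(1-4^{-1/3})M/c .
\]
\end{condition}

\begin{theorem}[Linear decay]\label{thm:linear}
Under Condition~\ref{cond:decay}, $\bar\gamma$ is not optimal.
\end{theorem}

\begin{assumption}[Power-law spectrum]\label{asp:power}
In block $l$, the pairs $(\lambda_i^{(l)},\nu_i^{(l)})$ are i.i.d.\ and independent of the Brownian motions. The eigenvalue has density $Z_l\lambda^{\alpha_l}e^{-K_l\lambda}$ on $(0,\infty)$, where $Z_l$ is the normalizing constant, and $\E[\nu\mid\lambda]=F_l\lambda^{\rho_l}e^{-G_l\lambda}$. Here $-1<\alpha_l<0$ and $K_l,F_l,G_l,\rho_l>0$.
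\end{assumption}

Under this assumption $J$ is also averaged over the spectrum, and we put
\[
a_l=\alpha_l+2,\qquad b_l=a_l+\rho_l>1,\qquad g_l=(K_l+G_l)/2,\qquad b=b_1,\qquad g=g_1 .
\]
Whenever $T\to\infty$, all other model parameters and the initial point stay fixed.

\begin{theorem}[Three-stage optimum]\label{thm:three}
Assume Condition~\ref{cond:decay} and Assumption~\ref{asp:power} with $\rho_1<1$. For all large $T$ there are $0<t_1<t_2<T$ such that the unique optimal schedule is
\begin{equation}\label{eq:opt}
\gamma^*(t)=
\begin{cases}
0,&0\le t<t_1,\\[2pt]
\displaystyle\Bigl(g+\int_{t_2}^T\eta\Bigr)\frac{4c}{T(b+1)}\,\eta(t_2)^{-\frac4{b+1}}\,\eta(t)^{-\frac{2(b-1)}{b+1}},&t_1\le t<t_2,\\[8pt]
1,&t_2\le t\le T.
\end{cases}
\end{equation}
Moreover $t_1/T\to1-x_\star>0$, so both $t_1$ and $t_2$ are $\Theta(T)$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

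\subsection{Derivation of the Terminal Loss}

By It\^o's formula, the second moment $v$ of a coordinate in~\eqref{eq:sde} solves $v'=-2\lambda\eta\gamma_lv+h\nu\eta^2$. With $R_l(s)=\int_s^T\eta\gamma_l$, this gives
\[
v(T)=v(0)e^{-2\lambda R_l(0)}+h\nu\int_0^T\eta(s)^2e^{-2\lambda R_l(s)}\dd s .
\]
Multiplying by $\lambda/2$ and summing over coordinates, we obtain
\begin{equation}\label{eq:loss}
J=\sum_{l=0}^1\Bigl[\phi_l(R_l(0))+\int_0^T\eta^2\psi_l(R_l)\Bigr],
\end{equation}
where
\[
\phi_l(x)=\frac12\sum_i\lambda_i^{(l)}\theta_i^{(l)}(0)^2e^{-2\lambda_i^{(l)}x},
\qquad
\psi_l(x)=\frac h2\sum_i\lambda_i^{(l)}\nu_i^{(l)}e^{-2\lambda_i^{(l)}x}.
\]
Under Assumption~\ref{asp:power}, Tonelli's theorem lets us replace these functions by their means. These are Gamma integrals, equal to
\begin{equation}\label{eq:power}
\phi_l(x)=B_l(K_l/2+x)^{-a_l},\qquad \psi_l(x)=V_l(g_l+x)^{-b_l},
\end{equation}
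with $B_l=2^{-a_l-1}Z_l\Gamma(a_l)\|\theta^{(l)}(0)\|^2$ and $V_l=2^{-b_l-1}hd_lZ_lF_l\Gamma(b_l)$.

Only the term $l=1$ depends on $\gamma$, and we abbreviate $R=R_1$, $\phi=\phi_1$ and $\psi=\psi_1$. In both models $\phi$ and $\psi$ are smooth and strictly convex on $[0,\infty)$, with negative derivatives. The function $R$ is Lipschitz, and it determines $\gamma=-R'/\eta$.

\subsection{Comparison with the 0--1 Schedule}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Every feasible schedule has $R(s)\le M\min\{\alpha T,T-s\}$, and $\bar\gamma$ attains this bound for all $s$. For any other feasible schedule the inequality is strict on some interval. By~\eqref{eq:loss}, its loss is strictly larger.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

In this section and the next, let
\[
\sigma=\frac cT,\qquad m=M-c,\qquad S(t)=\int_t^T\eta=\frac{\eta(t)^2-m^2}{2\sigma},\qquad t_\star=(1-x_\star)T .
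\]
The definition of $x_\star$ says that $4\eta(t_\star)^3=M^3$.

\begin{proof}
Let $\tau=(1-\alpha)T$ and $y=S(\tau)$. For small $\varepsilon>0$, modify $\bar\gamma$ by moving the MT data in $[\tau,\tau+\varepsilon]$ to $[\tau-\varepsilon,\tau]$. This preserves the budget. On $[0,\tau-\varepsilon]$, it raises $R$ from $y$ to $y+\sigma\varepsilon^2$. For $|s-\tau|\le\varepsilon$, where $R(s)=y+O(\varepsilon)$, it lowers $R(s)$ by $\eta(\tau)(\varepsilon-|s-\tau|)+O(\varepsilon^2)$. Later values are unchanged. By~\eqref{eq:loss}, the loss changes by
\[
\varepsilon^2\Bigl[\sigma\phi'(y)+\psi'(y)\Bigl(\sigma\int_0^\tau\eta^2-\eta(\tau)^3\Bigr)\Bigr]+O(\varepsilon^3).
\]
The inner parenthesis equals $(M^3-4\eta(\tau)^3)/3$, which is positive because $\tau>t_\star$. Since $\phi',\psi'<0$, the loss decreases for small $\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

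\begin{proof}
Since $\gamma=-R'/\eta$ and $R(T)=0$, integration by parts gives, for every schedule,
\begin{equation}\label{eq:budget}
\int_0^T\gamma=\frac{R(0)}M+\int_0^T\frac{\sigma}{\eta^2}R .
\end{equation}

\paragraph{Step 1: A candidate with $R(0)=y$.}
Let $y\in[m\alpha T,S(t_\star)]$. This interval is nonempty because $S(t_\star)\ge mx_\star T$. All estimates for large $T$ below are uniform in $y$. Choose the entry time $t_1$ so that the bracket of Appendix~\ref{app:linear} vanishes:
\begin{equation}\label{eq:entry}
4\eta(t_1)^3=M^3+3\sigma\,\phi'(y)/\psi'(y).
\end{equation}
Since $y=\Theta(T)$, \eqref{eq:power} shows that the last term is positive and $O(T^{\rho_1-1})=o(1)$. Hence, for large $T$, the time $t_1$ exists and is continuous in $y$, with $0<t_1<t_\star$ and $t_\star-t_1=o(T)$. Put $p=4/(b+1)<2$ and
\[
Q(t)=(g+y)\bigl(\eta(t)/\eta(t_1)\bigr)^p-g,\qquad R_y=\min\{y,Q,S\}.
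\]
For large $T$ we have $Q(t_1)=y<S(t_1)$ and $Q(T)>0=S(T)$. We also have $2\sigma g\le m^2$, that is, $g+S\le\eta^2/(2\sigma)$. So wherever $Q\le S$,
\begin{equation}\label{eq:slope}
0<-\frac{Q'}{\eta}=\frac{p\sigma(g+Q)}{\eta^2}\le\frac p2<1=-\frac{S'}\eta .
\end{equation}
Thus $Q-S$ has positive derivative at each of its zeros. It therefore has exactly one zero $t_2$, which lies in $(t_1,T)$.

It follows that $R_y$ equals $y$ on $[0,t_1]$, $Q$ on $[t_1,t_2]$ and $S$ on $[t_2,T]$. By~\eqref{eq:slope}, $\gamma_y=-R_y'/\eta$ takes values in $[0,1]$, and its remaining LR is $R_y$. Substituting $g+Q=(g+S(t_2))(\eta/\eta(t_2))^p$ in~\eqref{eq:slope} shows that $\gamma_y$ has the form~\eqref{eq:opt}.

\paragraph{Step 2: Some candidate uses exactly the budget.}
By~\eqref{eq:budget}, $\int_0^T\gamma_y$ is continuous in $y$. At $y=m\alpha T$, it is at most $y/m=\alpha T$. At $y=S(t_\star)$, we have
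\[
m\int_{t_1}^T(1-\gamma_y)\le\int_{t_1}^T\eta\,(1-\gamma_y)=S(t_1)-S(t_\star)=o(T),
\]
so $\int_0^T\gamma_y=x_\star T+o(T)>\alpha T$. We may therefore fix $y$ with $\int_0^T\gamma_y=\alpha T$.

\paragraph{Step 3: This candidate beats every other feasible schedule.}
Because $p(b+1)=4$, the function $\eta^4\psi'(Q)$ is a negative constant. Call it $-\sigma\Lambda$. Let $\gamma\ne\gamma_y$ be feasible, and put $D=R-R_y$, which is continuous and not identically zero. Strict convexity in~\eqref{eq:loss}, and~\eqref{eq:budget} multiplied by $\Lambda>0$, give respectively
\begin{align*}
J(\gamma)-J(\gamma_y)&>\phi'(y)D(0)+\int_0^T\eta^2\psi'(R_y)D,\\
0&\ge\frac\Lambda MD(0)-\int_0^T\eta^2\psi'(Q)D .
\end{align*}
Let $w=\eta^2[\psi'(Q)-\psi'(R_y)]$, which is nonnegative since $Q\ge R_y$. Adding the two lines yields
\begin{equation}\label{eq:cert}
J(\gamma)-J(\gamma_y)>\Bigl(\phi'(y)+\frac\Lambda M\Bigr)D(0)-\int_0^TwD .
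\end{equation}
On $[0,t_1]$ we have $D\le D(0)$, because $R$ is nonincreasing. On $[t_1,t_2]$ we have $w=0$. On $[t_2,T]$ we have $D=R-S\le0$. Hence $\int_0^TwD\le D(0)\int_0^{t_1}w$. Finally, $\sigma\Lambda=-\eta(t_1)^4\psi'(y)$ and~\eqref{eq:entry} give
\begin{align*}
\int_0^{t_1}w
&=\frac\Lambda M-\frac\Lambda{\eta(t_1)}-\psi'(y)\frac{M^3-\eta(t_1)^3}{3\sigma}\\
&=\frac\Lambda M+\psi'(y)\frac{4\eta(t_1)^3-M^3}{3\sigma}
=\frac\Lambda M+\phi'(y).
\end{align*}
The right side of~\eqref{eq:cert} is therefore nonnegative, and $J(\gamma)>J(\gamma_y)$.
\end{proof}

\section{The Best LR Decay Starts Inside the MT Stage}\label{app:lr}

\subsection{Setup and Formal Statement}

Fix $0<m<M$, and put $\Delta=M-m$ and $L=\alpha T$. We use the data schedule $\bar\gamma$ and measure time backwards from $T$. For $0<W\le T$, the LR at time $T-u$ is
\[
\ell(u)=m+\Delta\min\{1,u/W\}.
\]
For $W=0$ it is $\ell\equiv M$. Let $J_T(W)$ be the resulting loss under Assumption~\ref{asp:power}.

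For $1<b<2$, define
\begin{gather*}
r=\frac mM,\qquad \kappa=\frac{b-1}b,\qquad \omega=\frac{1+r+r^2}3,\qquad q_\circ=1-\frac{(1-r)\kappa}2,\\
\mu=\min\Bigl\{\Bigl(\frac{1+r}2\Bigr)^{-b},\ \omega r^{-b}\Bigr\},\qquad
\delta=\mu-q_\circ^{-b},\qquad
C=\frac1{b-1}\Bigl[\frac{(1-r)(r\kappa)^{1-b}}{2-b}+r^{2-b}\Bigr].
\end{gather*}
Let $\chi=V_0/V_1$ if $b_0=b$, and $\chi=0$ otherwise. An empty shared block has $V_0=0$.

We have $\delta>0$. Indeed, $q_\circ>(1+r)/2$ handles the first entry of $\mu$. For the second, Bernoulli's inequality gives $q_\circ>1-\kappa(1-r)\ge r^\kappa$, and $r\le\omega$ then gives $q_\circ^{-b}<r^{1-b}\le\omega r^{-b}$.

\begin{theorem}[Delayed decay]\label{thm:delay}
Under Assumption~\ref{asp:power}, suppose that $1<b<2$, $b_0\ge b$ and
\[
0<\alpha<\alpha_\star:=\frac{\delta}{r^{-b}+(1+\chi)C}.
\]
For all large $T$, the function $J_T$ attains its minimum on $[0,T]$, and every minimizer satisfies $0<W^*<\alpha T$.
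\end{theorem}

Theorem~N.1 of \citet{wen2026} is the same statement with $\alpha_\star$ replaced by
\[
\alpha_c=\min\Bigl\{\frac12,\ \frac{\delta}{2[H+(1+\chi)C]}\Bigr\},\qquad H=r^{-b}+\frac{b(1-r)\omega}{2r^{b+1}} .
\]
(They write $\delta_b(r)$, $K_b(r)$ and $H_b(r)$ for $\delta$, $C$ and $H$.) Since $H>r^{-b}$, we have $\alpha_\star>2\alpha_c$. Thus Theorem~\ref{thm:delay} contains their result.

\subsection{Two Estimates}

Let $A(u)=\int_0^u\ell$, so that $A(u)\ge mu$. Then $R_0(T-u)=A(u)$ and $R_1(T-u)=A(\min\{u,L\})$. Formula~\eqref{eq:loss} becomes
\[
J_T(W)=\underbrace{\phi_0(A(T))+\phi_1(A(L))}_{\text{bias}}
+\underbrace{\int_0^T\ell^2\psi_0(A)+\int_0^L\ell^2\psi_1(A)}_{N(W)}
+\underbrace{\psi_1(A(L))\int_L^T\ell^2}_{P(W)} .
\]
To bound $N$, let $\Psi_l(x)=\int_x^\infty\psi_l=V_l(g_l+x)^{1-b_l}/(b_l-1)$ and $\Psi=\Psi_0+\Psi_1$.

\begin{lemma}\label{lem:N}
For all $W\in[0,T]$, we have $N(W)\ge\ell(0)\,[\Psi(0)-\Psi(mL)]$. For $W>0$, we also have
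\[
N(W)\le m\Psi(0)+\Delta\int_0^1\Psi(mWv)\dd v .
\]
\end{lemma}

\begin{proof}
Each integral in $N$ has the form $\int_0^U\ell\cdot(-\Psi_l\circ A)'$ with $U\ge L$. The lower bound follows from $\ell\ge\ell(0)$ and $A(U)\ge mL$. For $W>0$, integration by parts bounds the integral above by $m\Psi_l(0)+\int_0^U\ell'\,\Psi_l(A)$. Now use $\ell'=(\Delta/W)\mathbf 1_{(0,W)}$ and $A(u)\ge mu$.
\end{proof}

To bound $P$, normalize its two ingredients as
\[
q=\frac{A(L)}{ML}\in[r,1],\qquad n=\frac1{M^2T}\int_L^T\ell^2\in[0,1].
\]

\begin{lemma}\label{lem:P}
If $L\le W\le T$, then $n+\alpha\ge\mu q^b$.
\end{lemma}

\begin{proof}
Put $z=L/W$. Expanding $(1-z)(1-W/T)\ge0$ gives $W/T\le1-z+\alpha$. The mean of $\ell^2/M^2$ over $[0,W]$ is $\omega$. Its mean over $[0,L]$ is at most $\omega$, since $\ell$ is nondecreasing. Hence
\[
n\ge1-\frac WT(1-\omega)-\alpha\omega\ge z+(1-z)\omega-\alpha .
\]
Also $q=z\frac{1+r}2+(1-z)r$. The convexity of $x^b$ and the definition of $\mu$ give $\mu q^b\le z+(1-z)\omega$.
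\end{proof}

\subsection{Proof of Theorem~\ref{thm:delay}}

\begin{proof}
We compare with the duration $\kappa L\in(0,L)$. Let $\varepsilon_T=V_1M^{2-b}L^{1-b}$, which tends to zero. By~\eqref{eq:power}, uniformly in $W$,
\begin{equation}\label{eq:P}
P(W)=\frac{\varepsilon_T}\alpha\,n\Bigl(q+\frac g{ML}\Bigr)^{-b}=\frac{\varepsilon_T}\alpha\bigl(nq^{-b}+o(1)\bigr).
\end{equation}
Since $b_0\ge b$, the function $x^{b-1}\Psi(x)$ is bounded on $(0,\infty)$ and tends to $(1+\chi)V_1/(b-1)$ at infinity. Since $b<2$, the function $v^{1-b}$ is integrable on $(0,1)$. Dominated convergence gives
\begin{equation}\label{eq:N}
\Delta\int_0^1\Psi(m\kappa Lv)\dd v+m\Psi(mL)=\varepsilon_T\bigl((1+\chi)C+o(1)\bigr).
\end{equation}

\paragraph{Step 1: A minimizer exists.}
For each $u>0$, the value $\ell(u)\in[m,M]$ is continuous in $W\in[0,T]$. By bounded convergence, so are $A(u)$ and $J_T$.

\paragraph{Step 2: No $W\ge L$ is optimal.}
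The LR for such a $W$ is pointwise at most the LR for $\kappa L$, so its bias is no smaller. By Lemma~\ref{lem:N}, $N(\kappa L)-N(W)$ is at most~\eqref{eq:N}. By Lemma~\ref{lem:P}, $nq^{-b}\ge\mu-\alpha r^{-b}$ at $W$. At $\kappa L$ we have $q=q_\circ$, and so $nq^{-b}\le q_\circ^{-b}$. With~\eqref{eq:P}, we obtain, uniformly in $W\in[L,T]$,
\[
J_T(W)-J_T(\kappa L)\ge\varepsilon_T\Bigl(\frac\delta\alpha-r^{-b}-(1+\chi)C-o(1)\Bigr).
\]
This is positive for large $T$ because $\alpha<\alpha_\star$.

\paragraph{Step 3: $W=0$ is not optimal.}
At $\kappa L$, the bias and $P$ tend to zero. Lemma~\ref{lem:N} and~\eqref{eq:N} then give $J_T(\kappa L)\le m\Psi(0)+o(1)$. At $W=0$ we have $\ell(0)=M$, and the same lemma gives $J_T(0)\ge M\Psi(0)-o(1)$. Since $M>m$ and $\Psi(0)>0$, we conclude that $J_T(0)>J_T(\kappa L)$ for large $T$.
\end{proof}

\end{document}
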